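# A Sharp Asymptotic Guarantee for the Greedy Choice of Dissimilar Solutions in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nickel and Schöbel proposed to generate dissimilar solutions of a convex piecewise linear program greedily: each new point minimizes the objective outside the balls of radius $r$ around the earlier points. We determine how much this rule can lose, for the Euclidean distance in the plane, as the number of points grows. Let the objective be convex, with bounded level sets and with a set of minimizers that has empty interior. However ties are broken, the discs of diameter $r$ around the greedy points have lower asymptotic density at least $\pi/4$ in the level sets. If the objective is also piecewise linear, the $m$-th greedy value is at most $(4/3)^{1/4}+o(1)$ times the least value that $m$ dissimilar solutions can all achieve. Both constants are best possible. The proof uses a potential built from $\cos 5\theta$ and an identity for equilateral pentagons.

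**Key words:** Reverse convex constraints, Dissimilar solutions, Greedy algorithms, Disc packing, Piecewise linear programs

## 1. Introduction

A decision maker often wants several good solutions which are not too close to each other. Location problems with minimum distance constraints [3] are a typical example. Nickel and Schöbel [10] obtain such solutions as an application of their method for minimizing a piecewise linear function outside a forbidden region: after each solution, a ball around it is added to the region. Every step is solved exactly, but an early point may block several later ones. We ask how good the resulting points are compared with points chosen simultaneously.

The same rule occurs in other fields. With the distance from the origin as objective, it is Bennett's serial deposition of hard spheres [2]. With the height on a cylinder as objective, it is the disc stacking model of phyllotaxis. Atela and Golé [1] describe that model by a front of discs which advances through triangles, rhombi and pentagons. Golé and Douady [5] prove convergence to rhombic tilings for fronts of three discs. For finite candidate sets, choosing points from left to right yields at least a third of the optimal number [9].

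We know of no earlier density bound for general greedy packings in the plane beyond what classical covering arguments give. For a linear objective the upper half-discs of radius $r$ around the points form a covering. Comparing areas then gives the packing density $1/2$, and the hexagon bound of Fejes Tóth [4] gives $0.534\ldots$. The covering property alone cannot give more than $0.655$ (see Example 1). We show that the true value is $\pi/4=0.785\ldots$.

Following a front is an idea from [1]. Edge potentials which cancel in a sum are a familiar tool for upper bounds on packing densities, see e.g. Kennedy [8]. Our contribution is a particular potential which yields a sharp lower bound without any knowledge of the long-term behaviour of the front.

### 1.1. THE MODEL

Let $f:\mathbb R^2\to\mathbb R$ be convex with bounded level sets
$$L(t)=\{x: f(x)\le t\}.$$
We assume throughout that the set of minimizers of $f$ has empty interior. The main case is $f=\max\{f_1,\dots,f_K\}$ with different affine functions $f_i$ and cells $C_i=\{x:f(x)=f_i(x)\}$.

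Distances are Euclidean and are scaled so that $r=1$. A set is *separated* if its points have mutual distances at least $1$. A *greedy sequence* $x^1,x^2,\dots$ is any sequence in which $x^k$ solves
$$\min f(x)\quad\text{s.t.}\quad |x-x^l|\ge 1,\quad l=1,\dots,k-1 .$$
Ties may be broken arbitrarily. In particular, every separated $m$-tuple with lexicographically minimal values begins a greedy sequence. Put
$$N(t)=\#\{k: f(x^k)\le t\},\qquad t_m^*=\min\Big\{\max_{y\in Y}f(y): Y\text{ separated},\ \#Y=m\Big\}.$$
We prove
$$\liminf_{t\to\infty}\frac{N(t)}{\operatorname{area}L(t)}\ge1,$$
and, for piecewise linear $f$,
$$\limsup_{m\to\infty}\frac{f(x^m)}{t^*_m}\le\Big(\frac43\Big)^{1/4}=1.0745\ldots$$
Equality holds in both statements for $f(x)=|x_1|+|x_2|$.

Section 2 constructs the potential. Section 3 uses it to bound the number of half-discs in a covering with separated centres. Section 4 derives the guarantees for greedy sequences, and Section 5 contains concluding remarks.

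## 2. The concept of edges and their potential

Angles are measured in degrees. We write $\rho=\pi/180$ and
$$e(\theta)=(\cos\theta,\sin\theta),\qquad T(\gamma)=\tfrac12\sin\gamma,\qquad [E,V]=\tfrac12\det(E,V).$$

DEFINITION 1. An *edge* is a vector $E$ with $1\le|E|\le2$ and argument $\varphi(E)\in[-90,90]$. It is *short* if $|E|=1$ and *long* otherwise. It is *flat* if $|\varphi(E)|\le30$, and *admissible* if it is short or flat. Define $\gamma(E)\in[0,120]$ by $|E|=2\cos(\gamma(E)/2)$, and put $\theta^\pm(E)=\varphi(E)\pm\gamma(E)/2$. Thus
$$E=e(\theta^+(E))+e(\theta^-(E)).$$

DEFINITION 2. Let
$$c=1-\frac{\sqrt3}4=0.56698\ldots,\qquad \psi(\theta)=\frac14\cos5\theta,\qquad 
\tau(\gamma)=\begin{cases}1-T(\gamma),&0\le\gamma\le90,\\ T(\gamma),&90\le\gamma\le120.\end{cases}$$
The *potential* of an edge is
$$\Phi(E)=\begin{cases}c+\psi(\varphi(E)),&E\text{ short},\\ 2c+\psi(\theta^+(E))+\psi(\theta^-(E))-\tau(\gamma(E)),&E\text{ long}.\end{cases}$$

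The function $\tau$ is decreasing, and $T\le\tau\le1-T$. The potential is invariant under the reflection $E\mapsto\bar E$ in the horizontal axis. Moreover,
$$\psi(\theta+60)+\psi(\theta-60)=\psi(\theta).\tag{1}$$
Since $c>\sqrt3/4$, it follows that every edge, short or long, satisfies
$$\Phi(E)\le 2c+\psi(\theta^+(E))+\psi(\theta^-(E))-\tau(\gamma(E)).\tag{2}$$

Besides (1), the reason for choosing $\psi$ is the following factorization.

LEMMA 1. *Let $e(d)+e(\theta)+e(u)=e(g)+e(g')$, and let $M>0$ be the squared length of this vector. Put $\Sigma=d+\theta+u+g+g'$. Then*
$$\begin{aligned}&\psi(d)+\psi(\theta)+\psi(u)-\psi(g)-\psi(g')\\&\quad=-\tfrac54\,(1+2\cos(\theta-d))(1+2\cos(u-\theta))(1+2\cos(u-d))\Big(1-\frac1M\Big)\cos\Sigma .\end{aligned}$$

*Proof.* Regard $e(d),e(\theta),e(u),-e(g),-e(g')$ as complex numbers $z_1,\dots,z_5$, with elementary symmetric functions $\sigma_1,\dots,\sigma_5$. We have $\sigma_1=0$, $\sigma_5=e(\Sigma)$ and $\sigma_3=\sigma_5\bar\sigma_2$. Newton's identities give
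$$\sum z_i^5=5(\sigma_5-\sigma_2\sigma_3)=5\,e(\Sigma)\,(1-|\sigma_2|^2).$$
Let $\zeta=z_1+z_2+z_3$ and $\nu=z_1z_2z_3$. Then $z_1z_2+z_2z_3+z_3z_1=\nu\bar\zeta$ and $z_4z_5=\zeta/\bar\zeta$. Hence $\sigma_2=\nu\bar\zeta-(1-1/M)\zeta^2$, and
$$1-|\sigma_2|^2=-(1-1/M)\big(M^2-2\operatorname{Re}(\zeta^3/\nu)\big).$$
Expansion in elementary symmetric functions also gives
$$\prod_{1\le i<j\le3}(z_i^2+z_iz_j+z_j^2)=\zeta^2(\nu\bar\zeta)^2-\zeta^3\nu-(\nu\bar\zeta)^3 .$$
After division by $\nu^2$, this says that $M^2-2\operatorname{Re}(\zeta^3/\nu)$ is the product of the three factors $1+2\cos(\cdot)$ in the statement. The left side of the statement is $\frac14\operatorname{Re}\sum z_i^5$, so the lemma follows. □

We next compare this expression with an area. On the triangle $\alpha,\beta\ge0$, $\alpha+\beta\le60$, define
$$P=1+2\cos(120-\alpha),\qquad Q=-1-2\cos(120+\beta),\qquad S=1+2\cos(\alpha+\beta),$$
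$$M=P+S-Q,\qquad \Pi=PQS\Big(1-\frac1M\Big),\qquad J=\tfrac12\big(\sin(\alpha+\beta)+\sin(120+\beta)\big).$$
Note that $0\le P\le2\le S\le3$, $0\le Q\le1$ and $\sqrt3/4\le J\le\cos(60-\alpha/2)$.

LEMMA 2. *On this triangle the following hold:*

1. *$1\le M\le4$, and the angle $\gamma\in[0,120]$ defined by $M=2+2\cos\gamma$ satisfies $\gamma\le60+\beta$.*
2. *If $(\alpha_0,\Pi_0)$ is one of $(12,\,0.205)$, $(15,\,0.258)$, $(30,\,0.5)$ and $\alpha\ge\alpha_0$, then $\Pi\ge\Pi_0\min\{1,\beta/10\}$.*

*Proof.*

ad 1) Since $\sin(120-\alpha)\ge\sin(\alpha+\beta)$, we have $\partial_\alpha P\ge-\partial_\alpha S\ge0$. So $M$ is nondecreasing in $\alpha$. It is decreasing in $\beta$. Now use $M(0,\beta)=2+2\cos(60+\beta)$ and $M(\alpha,0)=2+2\cos(60-\alpha)$.

ad 2) As $P\le S$, the product $PS$ is nondecreasing in $\alpha$, and hence so is $\Pi$. We may therefore take $\alpha=\alpha_0$.

Let primes denote derivatives with respect to $\beta$. The factors $Q$ and $S$ are concave in $\beta$. So is $1-1/M$, because $M'^2=16\rho^2J^2\ge3\rho^2$ and $M''\le\rho^2$ imply $2M'^2\ge MM''$. Thus $\Pi$ is log-concave in $\beta$, and its minimum on $[10,60-\alpha_0]$ is attained at an endpoint. The values there are:

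| $\alpha_0$ | $\Pi(\alpha_0,10)$ | $\Pi(\alpha_0,60-\alpha_0)$ |
|---|---|---|
| 12 | 0.2058… | 0.2181… |
| 15 | 0.2586… | 0.3191… |
| 30 | 0.5003… | 0.8185… |

For $0<\beta\le10$, observe that $Q/\beta$, $S$ and $1-1/M$ are nonincreasing in $\beta$. Hence $\Pi/\beta$ is nonincreasing as well. □

LEMMA 3. *Let $\gamma$ be as in Lemma 2, and put $\omega=2\alpha+\beta/2-30$. Then*
$$H:=J+\tau(120-\alpha)-\tau(\gamma)-c\ \le\ \tfrac54\,\Pi\sin\omega .$$

*Proof.* We begin with two estimates for $\alpha\le30$. Put $G=T(120-\alpha)+J$, so that $H=G-\tau(\gamma)-c$. Let
$$\beta_1=\min\{\beta,30\},\qquad\omega_1=2\alpha+\beta_1/2-30\le\omega .$$
By Lemma 2, $\tau(\gamma)\ge\tau(60+\beta)$. For $\beta\le30$ this is at least $\frac12$. For $\beta\ge30$ the function
$$G-\tau(60+\beta)=\tfrac12\big(\sin(120-\alpha)+\sin(\alpha+\beta)-\sin\beta\big)$$
is nonincreasing in $\beta$. In both cases
$$H\le G(\alpha,\beta_1)-\tfrac12-c.\tag{3}$$
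The function $G$ is concave, being half a sum of sines of angles in $[0,180]$. At $(13,9)$ it has the value $1.05402\ldots$ and the partial derivatives $0.60977\ldots\rho$ and $0.14893\ldots\rho$. At the four corners of $[0,30]^2$, and hence on this square, its tangent plane lies below $1.0524+0.305\rho\,\omega$. So (3) gives
$$H\le0.305\rho\,\omega_1-0.0145.\tag{4}$$

*Case 1: $\omega\le0$.* Then $\alpha\le15$. Write $\omega=30(\lambda-1)$ with $0\le\lambda\le1$, so that $\alpha\beta=(2\alpha)(\beta/2)\le225\lambda^2$. Convexity of $P$ on $[0,30]$ gives $P\le\alpha/30$. Concavity of $Q$ gives $Q\le\sqrt3\rho\beta$. Also $S(1-1/M)\le9/4$. Hence $\frac54\Pi\le0.638\lambda^2$.

By (4) and $\sin\omega\ge\rho\omega$, it suffices to show
$$(0.638\lambda^2-0.305)(1-\lambda)\frac\pi6\le0.0145 .$$
The first factor is negative for $\lambda\le0.69$. On $[0.69,1]$ it is at most $0.333(\lambda-0.69)/0.31$, by convexity. So the left side is at most $0.333\cdot0.31\cdot\pi/24<0.0136$.

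In the remaining cases $0<\omega\le90$, so nothing has to be shown when $H\le0$.

*Case 2: $\alpha\le12$.* By (3), $H\le\frac12\sin108+\cos54-\frac12-c<-0.003$.

*Case 3: $12\le\alpha\le30$ and $\beta\ge10$.* By (4) we may assume $\omega_1>0$.

- If $\alpha\le15$, then $\omega_1\le15$ and $\sin\omega\ge\sin\omega_1\ge0.988\rho\,\omega_1$. Lemma 2 gives $\frac54\Pi\sin\omega\ge0.253\rho\,\omega_1$. The claim follows from (4), since $0.052\cdot15\rho<0.0137$.
- If $\alpha\ge15$, then $\omega_1\le45$ and $\sin\omega\ge0.9\rho\,\omega_1$. Lemma 2 gives $\frac54\Pi\sin\omega\ge0.29\rho\,\omega_1$. The claim follows from (4), since $0.015\cdot45\rho<0.0118$.

*Case 4: $12\le\alpha\le30$ and $\beta\le10$.* Here $\gamma\le70$. From $\sin\gamma\le\sqrt2-\cos\gamma$ we get
$$H\le H_1:=G+\tfrac12(\sqrt2-\cos\gamma)-1-c .$$
In this range
$$\partial_\alpha H_1=\frac{\rho}{\sqrt2}\big(\sin(45+\alpha+\beta)-\sin(15+\alpha)\big)>0,$$
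$$\partial_\beta H_1=\frac{\rho}{\sqrt2}\big(\sin(45+\alpha+\beta)+\sin(15-\beta)\big)\in(0,\,0.891\rho).$$

- If $\alpha\le20$, then $H\le H_1(20,10)<-0.009$.
- If $\alpha\ge20$, then $H\le H_1(30,0)+0.891\rho\beta\le-0.109+0.891\rho\beta$. As $\omega\ge10$, Lemma 2 gives $\frac54\Pi\sin\omega\ge0.32\rho\beta$. The claim follows, since $0.571\cdot10\rho<0.1$.

*Case 5: $\alpha\ge30$.* Now $\gamma\le90$, $\sin\omega\ge\frac12$ and $H=J-T(120-\alpha)+T(\gamma)-c$.

- If $\beta\ge10$, then $\alpha\le50$, and Lemma 2 gives
$$H\le\cos35-\tfrac12\sin70+\tfrac12-c<0.283<\tfrac5{16}\le\tfrac54\Pi\sin\omega .$$
- If $\beta\le10$, replace $T(\gamma)$ by its upper bound $1-\frac{\sqrt3}2\cos\gamma$. The resulting function $H_2\ge H$ satisfies
$$H_2(\alpha,0)=\tfrac{\sqrt3}2-\sin(120-\alpha)\le0,\qquad \partial_\beta H_2=\rho\big(\cos(60-\alpha-\beta)+\cos(60+\beta)\big)\le1.5\rho .$$
By Lemma 2, $H\le1.5\rho\beta\le\beta/32\le\frac54\Pi\sin\omega$. □

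The next lemma collects the inequalities for $\Phi$ that we shall use. The first concerns splitting an edge, and the other two concern merging two edges.

LEMMA 4.

1. *If $E$ is an edge with $|\theta^\pm(E)|\le90$, then*
$$T(\gamma(E))+\Phi(e(\theta^+(E)))+\Phi(e(\theta^-(E)))\le1+\Phi(E).$$
2. *If $E=e(\delta)$ and $V=e(u)$ are edges with $0\le u-\delta\le120$, then $E+V$ is an edge and*
$$[E,V]+\Phi(E+V)\le\Phi(E)+\Phi(V).\tag{5}$$
3. *The same conclusion holds if $E$ is long and flat and $V=e(u)$ with $120+\theta^-(E)\le u\le-\theta^-(E)$.*

*Proof.*

ad 1) For a short edge, equality holds by (1). For a long edge, the claim is $T+\tau\le1$.

ad 2) We have $\theta^+(E+V)=u$, $\theta^-(E+V)=\delta$ and $[E,V]=T(u-\delta)$. Apply (2) and $T\le\tau$.

ad 3) Write $d=\theta^-(E)$ and $\theta=\theta^+(E)$. Define $s,\alpha,\beta$ by
$$d=-60-s,\qquad\theta=60-s-\alpha,\qquad u=60-s+\beta .$$
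Then $\gamma(E)=120-\alpha$, so $\alpha>0$. The assumption on $u$ says $0\le\beta\le2s$. Flatness of $E$ gives $s\le a:=30-\alpha/2$. Thus $(\alpha,\beta)$ lies in the triangle considered above.

For $E'=E+V$ we have $|E'|^2=M$ and $[E,V]=J$. The first coordinate of $E'$ is positive. Since $\theta=2a-s\ge s$, its second coordinate is at least
$$-\sin(60+s)+\sin s+\sin(60-s)=0 .$$
Furthermore,
$$\begin{aligned}\det(e(a),E')&\le-\sin(60+s+a)+\sin(a-s)+\sin(60+s-a)\\&=\sin s\,(\sqrt3\sin a-\cos a)\le0 .\end{aligned}$$
Hence $E'$ is an edge with $0\le\varphi(E')\le a$.

Consider
$$\Sigma=d+\theta+u+2\varphi(E')=2a+\beta-3s+2\varphi(E').$$
From $\beta/2\le s\le a$ we obtain
$$-a\le\Sigma\le4a-\beta/2=90-\omega .$$
As $90-\omega\ge3a$, this yields $\cos\Sigma\ge\sin\omega$. By (2) and Lemmas 1 and 3,
$$[E,V]+\Phi(E')-\Phi(E)-\Phi(V)\le H-\tfrac54\Pi\cos\Sigma\le0 .\qquad\square$$

## 3. Coverings by half-discs with separated centres

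For $p\in\mathbb R^2$ let
$$D(p)=\{y:|y-p|\le1,\ y_2\ge p_2\}.$$
In this section $\Omega$ is a compact convex set with nonempty interior, and $X$ is a finite separated set whose half-discs $D(p)$ cover $\Omega$. The *depth* of a point is its distance from the complement of $\Omega$. By convexity, the points of $\Omega$ of depth at most $b$ have total area at most $b\operatorname{per}\Omega$, where per denotes the perimeter.

Order $X$ by increasing second coordinate, breaking ties arbitrarily, and denote this order by $\prec$. The sets
$$W(z)=D(z)\setminus\bigcup_{p\prec z}D(p),\qquad z\in X,$$
are disjoint and cover $\Omega$.

Let $h_p(\xi)=p_2+\sqrt{1-(\xi-p_1)^2}$ for $|\xi-p_1|\le1$, and $h_p(\xi)=-\infty$ otherwise. For $z\in X$ of depth greater than $2$, the *fronts* before and after $z$ are the functions
$$F_z=\max_{p\prec z}h_p,\qquad F_z^+=\max\{F_z,h_z\}$$
on the interval $|\xi-z_1|<2$. A *corner* of a front is a point where two consecutive arcs of its graph meet, together with the centres $p$ of the left arc and $q$ of the right arc.

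LEMMA 5. *Let $z\in X$ have depth greater than $2$.*

1. *Both fronts are continuous and consist of finitely many circular arcs. We have $F_z\ge z_2$, and $z$ is a corner of $F_z$.*
2. *At a corner $w$ of either front, with centres $p,q$, the vector $E=q-p$ is an edge with $\theta^-(E)\le0\le\theta^+(E)$, and*
$$w=p+e(\theta^+(E))=q+e(180+\theta^-(E)).$$
3. *The set $I(z)=\{\xi:h_z(\xi)\ge F_z(\xi)\}$ is a closed interval with $z_1$ in its interior. The equality $h_z=F_z$ holds exactly at its endpoints.*

*Proof.*

ad 1) For $|\xi-z_1|<2$ and small $\varepsilon>0$, the point $(\xi,z_2-\varepsilon)$ lies in $\Omega$. It is therefore in some $D(p)$, and necessarily $p\prec z$. Thus $F_z\ge z_2$.

For $p\preceq z$ the function $\max\{h_p,z_2\}$ is continuous, so both fronts are continuous. There are finitely many arcs because two different circles meet at most twice.

If $F_z(z_1)>z_2$, then $z$ has distance less than $1$ from an earlier point, which is impossible. So $z$ is a lowest point of the graph of $F_z$. The arcs are strictly concave, hence $z$ is a corner.

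ad 2) Write $w=p+e(a)=q+e(b)$ with $a,b\in[0,180]$. Since the front is a maximum, the slope of the left arc at $w$ is at most that of the right arc. Together with $p\ne q$, this gives $a<b$. Now $E=e(a)+e(b-180)$ and $|E|\ge1$. So $E$ is an edge with $\theta^+(E)=a$ and $\theta^-(E)=b-180$.

ad 3) We have $h_z>F_z$ at $z_1$, and $h_z\le F_z$ at $z_1\pm1$. Let $p\prec z$. If $p_1=z_1$, then $h_p<h_z$ on $[z_1-1,z_1+1]$. If $p_1<z_1$, then $h_p$ is finite on a possibly empty initial segment of this interval, and $h_z-h_p$ is strictly increasing there. The case $p_1>z_1$ is symmetric. The claim follows by continuity of $F_z$. □

We say that $z$ *removes* the corners of $F_z$ over $I(z)$, including any over its endpoints. We say that $z$ *creates* the two corners of $F_z^+$ over the endpoints of $I(z)$. For a corner with edge $E$ put
$$\Lambda(E)=T(\gamma(E))+\frac\rho2\,(180-\gamma(E)),\qquad\Gamma(E)=\Phi(E)-\Lambda(E).$$
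Since $-0.37<\Phi<1.21$ and $0.95<\Lambda<1.58$, we have $|\Gamma|<2$.

LEMMA 6. *Let $z\in X$ have depth greater than $2$.*

1. *The corners created by $z$ have admissible edges.*
2. *If all corners removed by $z$ have admissible edges, then*
$$\operatorname{area}W(z)\le1+\sum_{\text{removed}}\Gamma(E)-\sum_{\text{created}}\Gamma(E).$$

*Proof.* We treat the part of the front to the left of $z$. The right part follows by reflection in a vertical line, which replaces each edge $E$ by $\bar E$.

Let $E_0$ be the edge of the corner $z$. Let $w_1,\dots,w_j$, $j\ge0$, be the removed corners to the left of $z$, listed from right to left. Let $p_0,\dots,p_j$ be the centres of the first $j+1$ arcs of $F_z$ to the left of $z$, in the same order. Then $w_i$ has the edge $E_i=p_{i-1}-p_i$.

Put $V_i=z-p_i$. We have $V_0=e(u)$ with $u=\theta^+(E_0)$, and $0\le u\le90$ because $F_z\ge z_2$. For $i\ge1$,
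$$V_i=E_i+V_{i-1}.$$
The left corner created by $z$ has the edge $V_j$.

Each $V_i$ is an edge with $\varphi(V_i)\ge0$. Indeed, both of its coordinates are nonnegative, and its length is at least $1$ by separation. For $i\ge1$ its length is at most $2$, because $w_i\in D(z)$ and $|w_i-p_i|=1$.

For an edge $V$ and $b\in[0,180]$, the inequality $|e(b)-V|\le1$ is equivalent to $\theta^-(V)\le b\le\theta^+(V)$. Hence $w_i\in D(z)$ implies
$$180+\theta^-(E_i)\le\theta^+(V_{i-1}),\qquad i=1,\dots,j.\tag{6}$$

ad 1) The edge $V_0$ is short. We show that $V_1,\dots,V_j$ are flat.

Let $d=\theta^-(E_1)$ and $\theta=\theta^+(E_1)$. The point $w_1=p_0+e(180+d)$ lies to the left of $z=p_0+e(u)$ and is not lower than $z$. Thus $180+d\le180-u$. With (6) we get
$$120+d\le u\le-d.\tag{7}$$
Write $d=-60-s$. Then $s\ge0$ and $u\le60+s$. Also $0\le\theta\le d+120=60-s$. Consequently
$$\begin{aligned}\det(e(30),V_1)&=\sin(d-30)+\sin(\theta-30)+\sin(u-30)\\&\le-\cos s+\sin(30-s)+\sin(30+s)=0,\end{aligned}$$
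and $V_1$ is flat.

Let $i\ge2$ and suppose that $V_{i-1}$ is flat. Then $\theta^+(V_{i-1})\le90$, so (6) gives $\theta^-(E_i)\le-90$. Therefore
$$\varphi(E_i)\le-30,\quad\text{with strict inequality if $E_i$ is long.}\tag{8}$$
It follows that $\varphi(V_i)\le30$, so $V_i$ is flat.

ad 2) We claim that (5) holds for each pair $(E_i,V_{i-1})$.

Let $i=1$. If $E_1$ is long, it is flat by assumption, and Lemma 4(3) applies by (7). If $E_1=e(\delta)$, then $\delta\ge-60$ by Lemma 5(2), and (7) gives $60\le u-\delta\le150$. Since $|V_1|\ge1$, we have $u-\delta\le120$, and Lemma 4(2) applies.

Let $i\ge2$. By (8) and admissibility, $E_i=e(\delta)$ is short, with $-60\le\delta\le-30$. If $V_{i-1}$ is short, Lemma 4(2) applies. Otherwise $V_{i-1}$ is long and flat, and (6) gives
$$120-\theta^+(V_{i-1})\le-\delta\le120+\delta\le\theta^+(V_{i-1}).$$
So Lemma 4(3) applies to the pair $(\bar V_{i-1},\bar E_i)$. As $[\bar V_{i-1},\bar E_i]=[E_i,V_{i-1}]$, the claim is proved.

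Let $\Delta$ be the sum of $T(\gamma(E_0))$, the numbers $[E_i,V_{i-1}]$, and the corresponding numbers on the right. Adding Lemma 4(1) for $E_0$ to all the inequalities (5), we obtain
$$\Delta\le1+\sum_{\text{removed}}\Phi(E)-\sum_{\text{created}}\Phi(E).\tag{9}$$

It remains to compute $\operatorname{area}W(z)=\int(F_z^+-F_z)$. Integrate $x_2\,dx_1$ along each front, between common endpoints slightly outside $I(z)$. Replace each arc by the two radii to its endpoints. Then replace the two radii meeting at each corner by the segment joining the two centres.

The first replacement subtracts the areas of the sectors. Their sum is $\frac\rho2\sum(180-\gamma(E))$, taken over the corners, plus an endpoint term which is the same for both fronts. The second replacement subtracts $T(\gamma(E))$ at each corner. The integrals along the two resulting polygonal paths differ by $\Delta$. Hence
$$\operatorname{area}W(z)=\Delta+\sum_{\text{created}}\Lambda(E)-\sum_{\text{removed}}\Lambda(E),$$
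and (9) completes the proof. □

THEOREM 1. *Let $\Omega$ be a compact convex set with nonempty interior. Let $X$ be a separated set whose half-discs $D(p)$ cover $\Omega$. Then*
$$\#(X\cap\operatorname{int}\Omega)\ge\operatorname{area}\Omega-40\operatorname{per}\Omega .$$

*Proof.* Discarding the points at distance greater than $1$ from $\Omega$, we may assume that $X$ is finite. Call $z\in X$ *deep* if its depth exceeds $4$.

Let $w$ be a corner removed by a deep point $z$. Its two centres are within distance $2$ of $z$, so they have depth greater than $2$. Let $z'$ be the later of them. Near $w$, the front $F^+_{z'}$ lies between $F_z$ and the maximum of the two semicircles, so all three coincide there. Thus $w$ was created by $z'$, and its edge is admissible by Lemma 6(1). Hence Lemma 6(2) applies to every deep point.

A corner is created at most once, namely by the later of its centres. It is removed at most once, because afterwards one of its arcs is hidden near the corner.

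Next let $w$ be created by a point $z$ of depth greater than $6$. The points just above $w$ belong to $\Omega$, but to no $D(p)$ with $p\preceq z$. Since the half-discs are closed, there is a first $z'\succ z$ with $w\in D(z')$. This point is deep. For $z\prec p\prec z'$ we have $p_2\le z'_2\le w_2$ and $w\notin D(p)$, so $h_p(w_1)<w_2$. Thus $w$ is still a corner of $F_{z'}$, and $z'$ removes it.

Now sum Lemma 6(2) over the deep points. By what we have shown, all terms $\Gamma(E)$ cancel, except possibly those of corners created by points with depth in $(2,6]$. The open discs of radius $\frac12$ around these points are disjoint and lie in the part of $\Omega$ of depth at most $6.5$. So there are at most $(26/\pi)\operatorname{per}\Omega$ such points. Each creates two corners, and $|\Gamma|<2$.

The sets $W(z)$ of the deep points cover all points of depth greater than $5$. Therefore
$$\operatorname{area}\Omega-5\operatorname{per}\Omega\le\#\{z\text{ deep}\}+\frac{104}\pi\operatorname{per}\Omega ,$$
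and $5+104/\pi<40$. □

EXAMPLE 1. Separation is essential in Theorem 1. The centrally symmetric hexagon with vertices $(\pm0.6,\,0)$, $(\pm0.9,\,0.4)$, $(\pm0.6,\,0.8)$ lies in $D(0)$, has area $1.2$, and tiles the plane by translations. Without separation, $5/6$ half-discs per unit area thus suffice. The corresponding density is $5\pi/24<0.655$.

## 4. Guarantees for greedy sequences

The link to the previous section is the following observation.

LEMMA 7. *For every greedy sequence and every $y\in\mathbb R^2$ there is an index $k$ with $|y-x^k|<1$ and $f(x^k)\le f(y)$.*

*Proof.* If $y$ is feasible in step $k$, then $f(x^k)\le f(y)$. A bounded level set contains only finitely many separated points, so $y$ eventually becomes infeasible. Take the last step in which it is feasible. □

THEOREM 2. *Let $f=\max\{f_1,\dots,f_K\}$ satisfy the assumptions of Section 1.1. For every greedy sequence and every $t>\min f$,*
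$$N(t)\ge\operatorname{area}L(t)-40K\operatorname{per}L(t).$$

*Proof.* Consider the sets $\Omega_i=C_i\cap L(t)$ with nonempty interior. Their interiors are disjoint, and their areas add up to that of $L(t)$. None of the corresponding functions $f_i$ is constant, since otherwise $C_i$ would consist of minimizers.

For $y\in\Omega_i$, Lemma 7 gives a point $x^k$ with $|y-x^k|<1$ and
$$f_i(x^k)\le f(x^k)\le f(y)=f_i(y).$$
Rotate the plane so that the gradient of $f_i$ points upwards. Then the half-discs of the greedy points cover $\Omega_i$. Apply Theorem 1, use $\operatorname{per}\Omega_i\le\operatorname{per}L(t)$, and sum over $i$. □

EXAMPLE 2. Let $f(x)=|x_1|+|x_2|$. We first show that every $y\notin\mathbb Z^2$ has a point $p\in\mathbb Z^2$ with $|y-p|<1$ and $f(p)<f(y)$.

By symmetry let $y=n+(a,b)$ with $n\in\mathbb Z^2_{\ge0}$, $0\le b\le a<1$ and $a>0$. If $a+b\le1$, take $p=n$, and note that $a^2+b^2<a+b\le1$. Otherwise take $p=n+(1,0)$, and note that $(1-a)^2+b^2<1-a+b\le1$.

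Suppose that all points chosen so far are lattice points. If $y\notin\mathbb Z^2$ is feasible, then $p$ has not been chosen, so $p$ is feasible and better. By induction, every greedy sequence lists $\mathbb Z^2$ in order of nondecreasing $f$. Hence
$$N(t)=2t^2+O(t)=\operatorname{area}L(t)+O(t).$$

For the comparison with a simultaneous choice we use Oler's inequality [11]: a separated subset of a compact convex set $L\subseteq\mathbb R^2$ has at most
$$\tfrac2{\sqrt3}\operatorname{area}L+\tfrac12\operatorname{per}L+1$$
points.

THEOREM 3. *Let $f$ be piecewise linear and satisfy the assumptions of Section 1.1. There is a constant $C$, depending only on $f$, such that every greedy sequence satisfies*
$$f(x^m)\le\Big(\frac43\Big)^{1/4}t_m^*+C\qquad\text{for all }m .$$
*The factor $(4/3)^{1/4}$ is best possible.*

*Proof.* Let $g$ be the maximum of the linear parts of the $f_i$. Then $f-g$ is bounded, and $\{g\le1\}$ is a bounded polygon of some area $A>0$. Hence
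$$\operatorname{area}L(t)=At^2+O(t),\qquad\operatorname{per}L(t)=O(t).$$
Theorem 2 gives $f(x^m)\le\sqrt{m/A}+O(1)$. Oler's inequality bounds $t_m^*$ from below, and the hexagonal lattice bounds it from above. Together they give
$$t_m^*=\Big(\frac34\Big)^{1/4}\sqrt{m/A}+O(1).$$
This proves the inequality. In Example 2 we have $A=2$ and $f(x^m)=\sqrt{m/2}+O(1)$, so the factor is attained asymptotically. □

The $k$-th smallest value of $f$ on any separated set is at least $t_k^*$. Summing over $k$ therefore gives the following.

COROLLARY. *Under the assumptions of Theorem 3, the sum $f(x^1)+\dots+f(x^m)$ is at most $(4/3)^{1/4}+o(1)$ times the least total value of $m$ separated points, as $m\to\infty$.*

Finally we remove the dependence on $K$ and allow arbitrary convex objectives.

THEOREM 4. *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For every convex $f$ satisfying the assumptions of Section 1.1, every greedy sequence and every $t>\min f$,*
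$$N(t)\ge(1-\varepsilon)\operatorname{area}L(t)-C_\varepsilon\operatorname{per}L(t).$$

*Proof.* Put $\ell=160/\varepsilon$. We claim that there is a $\delta\in(0,1)$ with the following property. Let $\Omega$ be a closed square of side $\ell$, let $X$ be separated, and let $n$ be a unit vector. Suppose that every $y\in\Omega$ has a point $p\in X$ with $|p-y|\le1$ and $\langle n,p-y\rangle\le\delta$. Then $\operatorname{int}\Omega$ contains at least $(1-\varepsilon)\ell^2$ points of $X$.

If not, take counterexamples with $\delta\to0$ and a fixed square. Keep only the boundedly many points within distance $1$ of the square, and pass to a subsequence along which these points and $n$ converge. After a rotation, the limit satisfies the hypothesis of Theorem 1. It thus has at least $\ell^2-160\ell=(1-\varepsilon)\ell^2$ points in the open square. The same is then true of almost all members of the subsequence, a contradiction.

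Every point $y$ lies on the boundary of $L(f(y))$. Choose an outer unit normal $n(y)$ there. Tile the plane by squares of side $\ell$, and call a square *regular* if $|n(y)-n(y')|\le\delta$ for all its points $y,y'$. The point $x^k$ in Lemma 7 satisfies $\langle n(y),x^k-y\rangle\le0$. By the claim, every regular square has at least $(1-\varepsilon)\ell^2$ greedy points in its interior.

The squares contained in $L(t)$ have total area at least $\operatorname{area}L(t)-2\ell\operatorname{per}L(t)$. So it suffices to show that only $O_\varepsilon(\operatorname{per}L(t))$ of them are irregular.

In each irregular square choose $y,y'$ with $f(y)\le f(y')$ and $|n(y)-n(y')|>\delta$. Fix a finite $\delta/8$-net of the unit circle. Choose net points $a,a'$ within $\delta/8$ of $n(y),n(y')$, and call $(a,a')$ the type of the square. For $v=(a-a')/|a-a'|$ we have
$$\langle n(y),v\rangle\ge\delta/4,\qquad\langle n(y'),v\rangle\le-\delta/4 .$$

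For each type, divide the plane into strips of width $1$ parallel to $v$. Consider two squares of this type whose first chosen points $\tilde y,y$ lie in the same strip, with $f(\tilde y)\le f(y)$. Write $\tilde y-y=\lambda v+w$ with $|w|\le1$. Since $\tilde y\in L(f(y))\subseteq L(f(y'))$,
$$\langle n(y),\tilde y-y\rangle\le0,\qquad\langle n(y'),\tilde y-y\rangle\le|y'-y|\le2\ell .$$
These inequalities give $|\lambda|\le4(2\ell+1)/\delta$. So each strip accounts for $O_\varepsilon(1)$ squares of the given type.

There are $O_\varepsilon(1)$ types. If $L(t)$ contains a square at all, it meets $O(\operatorname{per}L(t))$ strips of each type. This proves the required bound. □

The ratio $\operatorname{area}L(t)/\operatorname{per}L(t)$ is at least half the inradius of $L(t)$, which tends to infinity. Theorem 4 therefore gives
$$\liminf_{t\to\infty}\frac{N(t)}{\operatorname{area}L(t)}\ge1 .$$
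Equivalently, the discs of diameter $1$ around the greedy points have lower density at least $\pi/4$ in the level sets. Example 2 attains this value.

## 5. Conclusions

For the Euclidean distance in the plane, the greedy procedure of [10] asymptotically finds at least $\sqrt3/2$ times as many dissimilar solutions below a given level as any method can. Under the assumptions of Section 1.1, no objective and no rule for ties does asymptotically worse than the square lattice. This metric statement complements the topological results of Ivanov [7] on unions of balls covering a convex set.

The guarantee depends on the distance. Use the maximum norm both as distance and as objective, and start at the origin. On the boundary of each square $[-k,k]^2$, take the $4(k+1)$ points which divide every side into $k+1$ equal parts. This is a greedy sequence, and it has asymptotically only half the optimal number of points. The sharp constants for other norms, among them the polyhedral distances used in restricted location problems [6], and for higher dimensions are not determined here.
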